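# A Single Induction for the Constraint Horizon Bound in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the closed-loop optimality bound of do Nascimento, Wang, Papachristodoulou and Margellos for Model Predictive Control (MPC) with state constraints on only part of the prediction horizon. Under their hypotheses (a control invariant constraint set, two bounds on the value functions and a sufficiently long constraint horizon), we obtain exactly their constant. The proof is an induction on the closed-loop descent inequality itself. Its step is a chain of three inequalities about one transition of the system. It needs no preliminary lemma comparing value functions and no estimate along a predicted trajectory.

## I. Introduction

An MPC controller repeatedly solves a finite-horizon problem and applies the first input of the solution. The cost that it accumulates in closed loop may exceed the cost that it predicts, so a bound on their ratio is a basic design tool. Theorem 1 of [1] gives such a bound when the state constraints are dropped towards the end of the prediction horizon. This note simplifies its proof.

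### A. Related work

There are two established routes to bounds of this form. The first, due to Grüne and Rantzer [2], belongs to relaxed dynamic programming [3] and is the one followed in [1]. A lemma compares consecutive value functions, $\eta_nV_n\le V_{n-1}$. It is proved by moving a tuned fraction of the cost between two terms and solving a fractional recursion for $\eta_n$. A second computation turns this comparison into a bound in terms of the stage cost. A proposition from [2] then gives the closed-loop estimate.

The second route goes back to Tuna, Messina and Teel [4]; see also the survey [5] and the proof of [6, Theorem 5]. It identifies the tails of an optimal trajectory with value functions and shows that they decay geometrically. It then builds a candidate for the next time step by shifting the trajectory and modifying its end, checks that the candidate is feasible, and bounds its cost using the decay. This argument adapts to the setting of [1] and is the simplest earlier one that we know. Linear programming gives sharper constants [7], but under a controllability assumption that [1] does not make.

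The pattern of our induction comes from MPC with terminal conditions. There, descent of the value function at one horizon gives monotonicity in the horizon, which gives descent at the next horizon. See [8, Proposition 2.18] and, recently, [9, Theorem 2].

### B. Main contributions

We run this classical induction with a relative error term, which each step multiplies by $\beta/(\beta+1)$. Here $\beta$ is the constant in the assumption of [1]. The theorem is due to [1], and the contraction factor is already present in [2], [4]. Our contribution is the choice of the induction statement, for which the last step is already the required descent estimate.

Compared with the first route, this removes the tuned weights, the fractional recursion and the second computation. Compared with the second, it removes the analysis of the tails and the construction of the shifted and modified trajectory.

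Section II sets up the problem and Section III states and proves the theorem. Section IV, on which the proof does not depend, treats barrier constraints and an example. Section V concludes.

## II. Constraint horizon in MPC: problem formulation

Consider the system
$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathcal D,\quad u(k)\in\mathcal U,$$
with a finite stage cost $l(x,u)\ge0$ and a control invariant set $\mathcal X\subseteq\mathcal D$. In [1], the sets $\mathcal D$ and $\mathcal U$ are compact, $f(0,0)=0$ and $l$ is positive definite. We do not need these properties.

Fix integers $N\ge2$ and $1\le\tilde N\le N-1$. The prediction horizon is $N$ and the constraint horizon is $N-\tilde N$. For $x\in\mathcal X$ and $\tilde N\le n\le N$, let
$$V_n(x)=\min_{u_0,\dots,u_{n-1}\in\mathcal U}\ \sum_{i=0}^{n-1}l(x_i,u_i),\qquad x_0=x,\quad x_{i+1}=f(x_i,u_i)\in\mathcal D, \tag{1}$$
where for $n>\tilde N$ we also impose
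$$x_i\in\mathcal X,\qquad i=1,\dots,n-\tilde N+1. \tag{2}$$
These are the functions $V_n^{\tilde N}$ of [1]. As there, the minima are assumed to be attained.

Let $\mu_n(x)$ be the first input of a chosen minimizer. The closed loop is $x(k+1)=f(x(k),\mu_N(x(k)))$ with $x(0)=x$, and its cost is
$$J_\infty(x)=\sum_{k=0}^\infty l\big(x(k),\mu_N(x(k))\big).$$

We use the principle of optimality in the following form. Let $x\in\mathcal X$, $\tilde N<n\le N$ and $y=f(x,\mu_n(x))$. Then $y\in\mathcal X$ by (2), and
$$V_{n-1}(y)\le V_n(x)-l(x,\mu_n(x)), \tag{3a}$$
$$V_{n+1}(x)\le l(x,\mu_n(x))+V_n(y)\qquad\text{if }n<N. \tag{3b}$$
Indeed, deleting the first input of the minimizer for $V_n(x)$ leaves a feasible sequence for $V_{n-1}(y)$. Placing $\mu_n(x)$ in front of a minimizer for $V_n(y)$ gives a feasible sequence for $V_{n+1}(x)$.

*Remark 1.* The value functions are also described in [1] by a dynamic programming recursion, which corresponds to ending (2) at $i=n-\tilde N$. The inequalities (3) hold under this convention for the same reasons. They also persist if $\mu_n(x)$ is defined as a minimizer of $l(x,u)+V_{n-1}(f(x,u))$ subject to $f(x,u)\in\mathcal X$. The proof below therefore covers each of these readings.

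## III. Main results

### A. Optimality estimation

The following is Assumption 1 of [1].

**Assumption 1.** There is $\beta>0$ such that, for all $x\in\mathcal X$,
$$V_{\tilde N+1}(x)\le(\beta+1)V_{\tilde N}(x), \tag{4a}$$
$$V_n(x)\le(\beta+1)\,l(x,\mu_n(x)),\qquad n=\tilde N+1,\dots,N. \tag{4b}$$

**Theorem 1** ([1, Theorem 1]). *Let $N\ge2$ and $1\le\tilde N\le N-1$. Suppose that Assumption 1 holds and that $(\beta+1)^{N-\tilde N-1}>\beta^{N-\tilde N+1}$. Then, for all $x\in\mathcal X$,*
$$\alpha J_\infty(x)\le V_N(x),\qquad\text{where}\quad \alpha=1-\frac{\beta^{N-\tilde N+1}}{(\beta+1)^{N-\tilde N-1}}.$$

The constant can be read off from the assumption. By (4b), at most the fraction $\beta/(\beta+1)$ of an optimal cost is spent after the first step. A relative error in that part shrinks by this fraction when it is measured against the whole cost. By (4a), the initial relative error is at most $\beta$.

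### B. Proof of the optimality bound and stability considerations

*Proof of Theorem 1.* Put $q=\beta/(\beta+1)$ and $c_n=\beta q^{\,n-\tilde N}$, so that $\alpha=1-(\beta+1)c_N$. We show by induction on $n=\tilde N+1,\dots,N$ that
$$l(x,\mu_n(x))+V_n\big(f(x,\mu_n(x))\big)\le(1+c_n)V_n(x)\qquad\text{for all }x\in\mathcal X. \tag{5}$$

At stage $n$ we know that $V_n\le(1+c_{n-1})V_{n-1}$ on $\mathcal X$. For $n=\tilde N+1$ this is (4a), and for larger $n$ it follows from (3b) and (5), both at $n-1$.

Write $\ell=l(x,\mu_n(x))$ and $y=f(x,\mu_n(x))\in\mathcal X$. Then
$$V_n(y)\;\le\;(1+c_{n-1})V_{n-1}(y)\;\le\;(1+c_{n-1})\big(V_n(x)-\ell\big)\;\le\;V_n(x)-\ell+c_nV_n(x).$$
The second inequality is (3a). The third uses (4b) in the form $V_n(x)-\ell\le qV_n(x)$. This proves (5).

For $n=N$, (4b) gives $c_NV_N(x)\le(1-\alpha)\ell$. Hence along the closed loop, which stays in $\mathcal X$,
$$\alpha\,l\big(x(k),\mu_N(x(k))\big)\le V_N(x(k))-V_N(x(k+1)). \tag{6}$$
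Summing over $k$ and using $V_N\ge0$ gives $\alpha J_\infty(x)\le V_N(x)$. ∎

Under the hypotheses of Theorem 1, (6) and (4b) also give
$$V_N(x(k))\le\Big(1-\frac{\alpha}{\beta+1}\Big)^kV_N(x(0)).$$
Suppose in addition that $\mathcal X$ is a subset of a Euclidean space containing the origin, and that $V_N$ is bounded above and below on $\mathcal X$ by class-$\mathcal K_\infty$ functions of $\|x\|$. Then this decay shows that the origin is asymptotically stable on $\mathcal X$.

*Remark 2.* The constant may vary with the horizon, as it does in [4], [7]. Suppose that (4a) holds with $\beta_{\tilde N}>0$ and (4b) with $\beta_n>0$. Set $c_{\tilde N}=\beta_{\tilde N}$ and $c_n=c_{n-1}\beta_n/(\beta_n+1)$. The same proof gives $\alpha J_\infty\le V_N$ with $\alpha=1-(\beta_N+1)c_N$, whenever this number is positive.

## IV. Application: barrier constraints and an example

### A. Control barrier functions

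Let $\mathcal X=\{x\in\mathcal D:b(x)\ge0\}$ and $0<\gamma\le1$. The simulations in [1] use barrier constraints of the form
$$b(x_i)\ge(1-\gamma)\,b(x_{i-1}),\qquad i=1,\dots,n-\tilde N+1. \tag{7}$$
Unlike (2), these couple consecutive states. The first of them still forces $x_1\in\mathcal X$, and deleting or prepending one input still proves (3). Theorem 1 therefore holds with (7) in place of (2), provided that the resulting minima are attained and satisfy Assumption 1.

### B. An example with equality

We show that, in the generality of Section II, the constant cannot be improved when $\tilde N=1$. Take any $N$ and $\beta$ for which $\alpha>0$, with $q$ and $c_n$ as in the proof. Set $v_1=1$ and $v_{j+1}=(1+c_j)v_j$, and define
$$\mathcal D=\mathcal X=\mathbb R,\qquad \mathcal U=\{2,\dots,N\},\qquad f(x,u)=(q+c_u)x,\qquad l(x,u)=(1-q)v_u|x|.$$

Since $v_j$ is increasing and $v_2=\beta+1$, we have $V_1(x)=|x|$. If the cost-to-go is $v|x|$, then input $u$ has total cost $\phi_u(v)|x|$, where
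$$\phi_u(v)=(1-q)v_u+(q+c_u)v.$$
Direct substitution, using $q+c_u=q(1+c_{u-1})$, gives $\phi_u(v_{u-1})=v_u$ and $\phi_u(v_u)=v_{u+1}$. The lines $\phi_u$ and $\phi_{u+1}$ thus meet at $v_u$, so
$$\phi_{u+1}(v)-\phi_u(v)=(c_{u+1}-c_u)(v-v_u).$$
At $v=v_{n-1}$ this difference is nonpositive for $u<n$ and positive for $u\ge n$. Hence $u=n$ is a minimizer, tied with $u=n-1$ when $n\ge3$. By induction $V_n(x)=v_n|x|$, and we choose $\mu_n\equiv n$.

Both parts of Assumption 1 now hold with equality. The closed loop multiplies the state by $q+c_N=1-(1-q)\alpha\in(0,1)$, and therefore
$$J_\infty(x)=\frac{(1-q)v_N|x|}{(1-q)\alpha}=\frac{V_N(x)}{\alpha}.$$

This example has an unbounded state set and a cost that vanishes at $x=0$ for every input. We make no claim of sharpness under the additional standing assumptions of [1].

## V. Conclusion

The optimality bound of [1] follows, under its original hypotheses and with its original constant, from one induction on inequality (5) and a telescoping sum. The constraints enter only through the one-step inequalities (3) and the fact that the next state lies in $\mathcal X$. For this reason the same proof also covers barrier constraints.

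## References

[1] A. A. do Nascimento, H. Wang, A. Papachristodoulou and K. Margellos, "Constraint horizon in model predictive control," arXiv:2503.18521, 2025.

[2] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Automatic Control*, vol. 53, no. 9, pp. 2100–2111, 2008.

[3] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Automatic Control*, vol. 51, no. 8, pp. 1249–1260, 2006.

[4] S. E. Tuna, M. J. Messina and A. R. Teel, "Shorter horizons for model predictive control," in *Proc. American Control Conference*, 2006, pp. 863–868.

[5] L. Grüne, "NMPC without terminal constraints," in *Proc. IFAC Conference on Nonlinear Model Predictive Control*, 2012.

[6] J. Köhler and F. Allgöwer, "Stability and performance in MPC using a finite-tail cost," arXiv:2101.04738, 2021.

[7] L. Grüne, J. Pannek, M. Seehafer and K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," *SIAM J. Control and Optimization*, vol. 48, no. 8, pp. 4938–4962, 2010.

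[8] J. B. Rawlings, D. Q. Mayne and M. M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed., Nob Hill Publishing, 2020.

[9] A. Bahari Kordabad, R. Majumdar, S. Soudjani and A. Taheri, "Rethinking terminal conditions in model predictive control with Lean verification," arXiv:2612.39465, 2026.
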